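# Retrieval Dynamics of the $q$-State Potts–Hopfield Model at Low Load: Scaling Limit and Critical Cue

Claude

*Autonomous unpublished manuscript*

We study the heat-bath dynamics of the Potts–Hopfield model with $N$ neurons, $q\ge2$ colors and $p$ patterns, at inverse temperature $\beta>q-1$, started from a randomly corrupted pattern. The load $\alpha=p/N$ tends to zero, however slowly, with $p\gg(N\ln N)^{1/2}$ if $q\ge3$ and $p\gg(N\ln^2N)^{1/3}$ if $q=2$. For cues of the critical order, we prove that on the time scale $\alpha^{-1/2}$ the autocorrelation of the overlaps obeys the zero-temperature equations of a spherical spin glass. The overlap with the cued pattern solves a nonlinear Volterra equation, and retrieval occurs when its solution blows up. This gives the retrieval time to leading order, and a sharp threshold for retrieval on this time scale: initial overlap $\kappa_c\alpha$ for $q\ge3$ and $\kappa_c\alpha^{3/4}$ for $q=2$. At fixed load $\alpha\le1$, cues that are weaker by a suitable constant factor retrieve nothing up to time $N^{1/100}$.

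**KEY WORDS:** Neural networks; Potts models; Glauber dynamics; basins of attraction; spin glasses.

## 1. INTRODUCTION

An associative memory should rebuild a stored pattern from a corrupted copy, the cue. We ask how weak the cue can be in the Potts–Hopfield model, and how long the reconstruction takes.

Put $d=q-1$ and represent the colors by the unit vectors of a regular simplex in $\mathbb R^d$, so that $\langle s,s'\rangle=(q\delta_{ss'}-1)/d$. The patterns $\xi^1,\dots,\xi^p$ have independent uniform colors $\xi_i^\mu$, and $\xi_i$ is the $d\times p$ matrix with columns $\xi_i^\mu$. The overlap vector and the energy are

$$m(\sigma)=\frac1N\sum_{i=1}^N\xi_i^T\sigma_i,\qquad H_N(\sigma)=-\frac N2|m(\sigma)|^2 \tag{1.1}$$

This is the Hamiltonian of ref. 15; for $q=2$ it is Hopfield's. Each neuron has a Poisson clock of rate one. When it rings, $\sigma_i$ is replaced by $s$ with the heat-bath probability, proportional to

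$$\exp\beta\Big(\langle\xi_im,s\rangle+\frac1{2N}|\xi_i^T(s-\sigma_i)|^2\Big) \tag{1.2}$$

Independently for each $i$, the initial color $\sigma_i(0)$ equals $\xi_i^1$ with probability $m_0$ and is uniform otherwise. Probabilities refer jointly to patterns, cue and dynamics.

The model goes back to Kanter.$^{(18)}$ Gayrard$^{(15)}$ found its free energy and limiting overlaps for $p$ of order $\ln N$, leaving the dynamics aside. Much is known about the statics of such models, including energy barriers,$^{(13,21)}$ Gibbs states at small load,$^{(7)}$ and, for $q=2$, mixed memories$^{(16)}$ and the free energy at every load.$^{(1)}$ To our knowledge, the rigorous convergence results$^{(8,19,20)}$ require cues well above the crosstalk level $\sqrt\alpha$, where $\alpha=p/N$. The edge of the basin of attraction has been treated by approximate and numerical methods.$^{(2,17)}$

The edge lies far below $\sqrt\alpha$, for the following reason. Set

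$$j=1\ \text{ if }q\ge3,\qquad j=2\ \text{ if }q=2,\qquad\theta=\alpha^{1/(2j)}$$

For $\beta>d$ the disordered state is unstable, and $|m|$ quickly grows from order $\sqrt\alpha$ to order one. This amplifies $m_1$ to order $m_0/\sqrt\alpha$. A force of order $m_1^{j+1}$ toward the pattern then competes with a random landscape that turns $m$ at rate $\sqrt\alpha$. The two balance when $m_1$ is of order $\theta$. For $q\ge3$ the force comes from the cubic term that also makes the equilibrium transition first order. Accordingly we assume, except in the Appendix,

$$d<\beta<\infty,\qquad\alpha\to0,\qquad\frac{p^{j+1}}{N\ln^jN}\to\infty,\qquad\frac{m_0}{\theta\sqrt\alpha}\to\kappa\in[0,\infty) \tag{1.3}$$

Since $\alpha$ may vanish arbitrarily slowly, this covers the iterated limit $N\to\infty$, then $\alpha\downarrow0$.

Section 2 analyzes the averaged drift, and Section 3 introduces a flow in the random landscape. In Section 4 we show that the correlation and response of this flow converge to the solution $(\mathcal C,\mathcal R)$ of the zero-temperature equations of a mixed spherical spin glass.$^{(11,12)}$ In Section 5 we prove (Theorem 1) that $m_1(\tau/\sqrt\alpha)/\theta$ converges to the solution of

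$$x(\tau)=\frac{\kappa r}{\sqrt v}\,\mathcal R(\tau,0)+a\int_0^\tau\mathcal R(\tau,s)\,x(s)^{j+1}\,ds \tag{1.4}$$

before its blow-up time $T_\kappa$. The constants $r,v,a$ are given in (2.1). We then find (Theorem 2) a threshold $\kappa_c\in(0,\infty)$. For $\kappa>\kappa_c$ the pattern is retrieved at time $(T_\kappa+o(1))/\sqrt\alpha$ and kept for an exponentially long time. For $\kappa<\kappa_c$ nothing is retrieved in time $O(1/\sqrt\alpha)$. The Appendix extends this failure to time $N^{1/100}$ at fixed load, for sufficiently small $\kappa$ (Theorem 3). We do not prove such an extension for all $\kappa<\kappa_c$, and we have no closed formula for $\kappa_c$.

The balance described above is the one found for tensor PCA in ref. 4; see also ref. 23. The spin glass equations were proved for Gaussian Langevin dynamics in ref. 3. We use the cavity method, in a leave-one-out form similar to that of ref. 10. The Appendix uses Gaussian conditioning$^{(5)}$ and the idea$^{(9)}$ of bounding an iterative algorithm by a Bayesian observer. The standard concentration inequalities are in refs. 6 and 14.

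## 2. MEAN-FIELD THEORY FOR THE DRIFT

We write $e_\mu$ for the basis vectors of $\mathbb R^p$ and $P_\mu$ for the projection onto $e_\mu^\perp$. Positive constants $c,C$ may depend on $q,\beta,\kappa$ and on a time horizon $T$.

Let $\Lambda(h)=\beta^{-1}\ln\sum_se^{\beta\langle h,s\rangle}$. Its gradient is the mean of the law $\pi_s(h)\propto e^{\beta\langle h,s\rangle}$. All its derivatives are bounded, and $\Delta\Lambda=\beta(1-|\nabla\Lambda|^2)$. Let $s$ be a uniform color and $Z$ an independent centered Gaussian vector with the same covariance $I/d$. Define

$$b(m)=\mathbb E\,\xi_1^T\nabla\Lambda(\xi_1m),\qquad\chi(m)=\tfrac1d\mathbb E\Delta\Lambda(\xi_1m),\qquad\chi_0(\rho)=\tfrac1d\mathbb E\Delta\Lambda(\rho Z)$$

$$a(x,\rho)=x^{-j-1}\,\mathbb E\big[\langle s,\nabla\Lambda(xs+\rho Z)\rangle-\tfrac xd\Delta\Lambda(xs+\rho Z)\big]$$

**Lemma 2.1.** The function $a$ extends smoothly to $x=0$. Uniformly in $p$ and $|m|\le2$:

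(i) $\chi(m)=\chi_0(|m|)+O(|m|_\infty|m|^2)$, $\ \nabla\chi(m)=\chi_0'(|m|)m/|m|+O(|m|_\infty|m|)$, and $\nabla^2\chi$ is bounded.

(ii) $b(m)=\chi(m)m+F(m)$ with $F_\nu(m)=a_\nu(m)m_\nu^{j+1}$. The $a_\nu$ are bounded and Lipschitz, and $a_\nu(m)=a(m_\nu,|P_\nu m|)+O(|P_\nu m|_\infty)$.

*Proof.* Replacing the $\xi_1^\nu$ one at a time by Gaussians changes the mean of a smooth function of $\xi_1m$ by $O(\sum|m_\nu|^3)$. Taylor's formula gives $\partial_\nu\chi=d^{-2}m_\nu\mathbb E\Delta^2\Lambda(\xi_1m)+O(m_\nu^2)$, while $\chi_0'(\rho)=d^{-2}\rho\,\mathbb E\Delta^2\Lambda(\rho Z)$. This proves (i).

Put $\Psi(z)=\mathbb E\Lambda(z+\xi_1P_\nu m)$. Then $F_\nu=f(m_\nu)$, where $f(x)=\mathbb E[\langle s,\nabla\Psi(xs)\rangle-x\Delta\Psi(xs)/d]$. We have $f(0)=f'(0)=0$ and $f''(0)=\mathbb E\nabla^3\Psi(0)[s,s,s]$. For $q=2$ the latter vanishes and $f'''(0)=-2\Psi''''(0)$. Hence $a_\nu=\int_0^1f^{(j+1)}(tm_\nu)(1-t)^j\,dt/j!$, and (ii) follows by the same replacement. ∎

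The next lemma says that a single large overlap grows faster than a background of small ones.

**Lemma 2.2.** For all $x,\rho\ge0$ we have $\chi_0'(\rho)/\rho<0$ and $a(x,\rho)>0$.

*Proof.* We have $|\nabla\Lambda|^2=(q\sum\pi_s^2-1)/d$, and $\partial_\rho\sum\pi_s(\rho z)^2=2\beta\,\mathrm{Cov}_\pi(\pi_s,\langle z,s\rangle)>0$ for $\rho>0$, $z\ne0$. At $\rho=0$ use $\nabla\Lambda(h)=\beta h/d+O(|h|^2)$. This gives the first claim.

For $q=2$, $a(0,\rho)=-\chi_0'(\rho)/(3\rho)$. For $q\ge3$, $a(0,\rho)$ is a positive multiple of $\mathbb E\sum\pi_s(1-\pi_s)(1-2\pi_s)$. This is the probability that three samples from $\pi$ are distinct.

Now let $x>0$ and $\bar x=\beta qx/d$. For $y\in\mathbb R^q$, let $p_k(y)$ be the probability that $k$ maximizes $y_k+\epsilon_k$. Here the $\epsilon_k$ are independent, each the sum of a standard Gumbel variable and a Gaussian of variance $\beta^2\rho^2q/d^2$. Their density $f$ and distribution function $\Phi$ are log-concave. For $k\ne l$ put

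$$w_{kl}(y)=-\partial_lp_k(y)=\int f(z-y_k)f(z-y_l)\prod_{n\ne k,l}\Phi(z-y_n)\,dz$$

This is log-concave in $y$, since marginals of log-concave functions are log-concave.$^{(22)}$ Take $s$ to be the first color. At $y=\bar xe_1$ we then have $p_k=\mathbb E\pi_k$ and $w_{kl}=\mathbb E\pi_k\pi_l$, with $\pi=\pi(xs+\rho Z)$. Therefore, at this point,

$$x^{j+1}a(x,\rho)=p_1-p_2-\bar x\,[2w_{12}+(q-2)w_{23}]$$

Along $y(t)=te_1+(\bar x-t)e_2$ we also have

$$p_1-p_2=\int_0^{\bar x}[2w_{12}+(q-2)w_{13}](y(t))\,dt$$

The function $w_{12}(y(t))$ is log-concave, analytic, symmetric about $\bar x/2$, and vanishes at infinity. Its average on $[0,\bar x]$ thus strictly exceeds its endpoint value.

The log-concave function $w_{13}(y(t))$ has endpoint values $w_{23}(\bar xe_1)$ and $w_{12}(\bar xe_1)$. The first is the smaller, because $f/\Phi$ decreases, so it is a lower bound on the whole interval. ∎

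Since $\chi_0$ decreases from $\beta/d>1$ to $0$, we can define

$$\chi_0(r)=1,\qquad a=a(0,r),\qquad\lambda=\frac\beta d-1,\qquad v=\frac{\beta}{d(\beta-d)} \tag{2.1}$$

Note that $r=\mathbb E\langle Z,\nabla\Lambda(rZ)\rangle\le1$.

With $\tilde\beta=\beta q/d$ we have $b_1(xe_1)=(1-e^{-\tilde\beta x})/(1+de^{-\tilde\beta x})$. This function is convex, then concave, with slope $\beta/d>1$ at $0$. It therefore has a unique positive fixed point $m^*$, which is the order parameter $s_0(\tilde\beta)$ of ref. 15.

## 3. AN EFFECTIVE DYNAMICS

The disorder enters through

$$G(m)=\frac1N\sum_i\xi_i^T\nabla\Lambda(\xi_im)-b(m),\qquad B(m)=\frac{\nabla G(m)}{\sqrt\alpha}$$

$$k(m)=\frac1{\sqrt\alpha}\Big[\frac1{dN}\sum_i\Delta\Lambda(\xi_im)-\chi(m)\Big]$$

Here $G(0)=0$ and $B$ is symmetric.

**Lemma 3.1.** With probability tending to one, uniformly in $|m|,|m'|\le2$:

(i) $\|B(m)\|\le C$ and $\|B(m)-B(m')\|\le C(|m-m'|^{1/2}+\alpha^{1/4})$, and likewise for $k$. In particular $\|N^{-1}\sum\xi_i^T\xi_i-I\|\le C\sqrt\alpha$.

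(ii) $N^{-1}\sum_if(\xi_im,\xi_im',\vartheta_i)$ is within $o(1)$ of its mean, for any given bounded Lipschitz $f$ and i.i.d. pairs $(\xi_i,\vartheta_i)$.

(iii) $\sup_{\|J\|\le1}(Np)^{-1}\sum_i\|\xi_iJ\xi_i^T-d^{-1}(\mathrm{tr}J)I\|=o(1)$.

*Proof.* The bound at $m=0$ is the usual sample covariance estimate. Take $2^{-l}$-nets of the ball, down to the scale $\alpha^2$. For net points at distance $O(2^{-l})$ and a unit vector $u$, the summands of $\langle u,(\nabla G(m)-\nabla G(m'))u\rangle$ are centered versions of variables bounded by $C\min(1,|\xi_i(m-m')|)|\xi_iu|^2$. Bernstein's inequality and a union bound, which includes a $1/4$-net for $u$, bound all these increments by $C(2^{-l}\sqrt{\alpha l}+\alpha l)$.

If $|m-m'|\le\alpha^2$, at most $C\alpha^2N$ sites have $|\xi_i(m-m')|>\alpha$. Another union bound shows that $\|\sum\xi_i^T\xi_i\|\le Cp$ on every set of that size. These last increments are therefore $O(\alpha)$. Summing over the scales gives (i) for $B$. For $k$, replace $|\xi_iu|^2$ by $1$.

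Part (ii) follows from Hoeffding's inequality on nets of size $e^{O(p)}$.

In (iii), each fixed $J$ gives expectation $O(p^{-1/2})$. Apply symmetrization and contraction entry by entry. Since $\|J\|_{HS}\le\sqrt p$, the expected uniform deviation is at most $Cp^{-1}\sqrt p\cdot p/\sqrt N=C\sqrt\alpha$. ∎

We work on this event from now on. By (1.3), $\ln N/p=o(\theta^2)$ and $\theta\ge N^{-1/4}$. We can thus choose $\ell\gg\ln N$ with

$$\sqrt{\ell/p}+\ell/\sqrt N=o(\theta) \tag{3.1}$$

"With overwhelming probability" (w.o.p.) means that the probability of failure on the event of Lemma 3.1 decays faster than every power of $N$. Such estimates can be imposed for all patterns, at all rings up to time $N$, and on polynomially fine time grids. We do so without comment.

**Lemma 3.2.** (i) Let $X$ be a vector-valued pure jump martingale with $X_0=0$, jumps $O(N^{-1/2})$ and $\int\|d\langle X\rangle\|=O(1/p)$. Then w.o.p. $|X_t|\le C(\mathrm{tr}\langle X\rangle_t)^{1/2}+o(\theta)$ for all $t$, with $C$ absolute.

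(ii) Suppose that an update at time $t$ is marked with a conditional probability whose average over the sites is at most $\gamma(t)$. Then w.o.p., for $t\le N$, the fraction of sites whose last update was marked is at most $C(\sup_{s\le t}\gamma(s)+\ell/N)$.

*Proof.* (i) Stop when $\mathrm{tr}\langle X\rangle$ reaches $V$. Put $K=\sqrt V+\ell/\sqrt N$ and $f(z)=(|z|^2+K^2)^{1/2}$. Then

$$f(X_t)\le K+\int\nabla f\,dX+\frac1{2K}\sum|\Delta X|^2$$

By Freedman's inequality and (3.1), w.o.p. the integral is $o(\theta)$ and the sum is at most $2V+C\ell/N$. Take a union over dyadic values of $V$.

(ii) While $\gamma\le\bar\gamma$ and more than $3N\bar\gamma$ sites are marked, their number jumps down at least twice as fast as up. An excursion gains $\ell$ with probability $O(2^{-\ell})$. Take a union over excursions and dyadic $\bar\gamma$. ∎

By (1.2) and Lemma 2.1,

$$dm=[(\chi(m)-1)m+F(m)+G(m)+\psi]\,dt+dM \tag{3.2}$$

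Here $\psi=N^{-1}\sum\xi_i^T\psi_i$, where $\psi_i=O(\alpha)$ is the change in the mean of (1.2) caused by its second term. Thus $|\psi|\le C\alpha$. The martingale $M$ has jumps at most $2\sqrt p/N$. Its covariation rate has norm $O(1/N)$ and trace $O(\alpha)$.

We remove the radial motion by setting

$$A(t)=\sqrt\alpha\,\exp\int_0^t(\chi(m)-1)\,ds,\qquad y=\frac mA,\qquad dy=\frac{(F+G+\psi)\,dt+dM}{A} \tag{3.3}$$

Suppose that $|y|$ stays between two positive constants. Then $A$ grows at rate at least $\lambda/2$ until it reaches a small constant, and afterwards stays between two constants. For $t\le T/\sqrt\alpha$ this gives

$$\sup_{s\le t}A(s)\le CA(t),\qquad\int_0^t\frac{ds}A\le\frac C{\sqrt\alpha},\qquad\alpha\int_{t'}^t\frac{ds}{A^2}\le\frac{e^{-\lambda t'}}\lambda+o(1) \tag{3.4}$$

In particular Lemma 3.2(i) applies to $\int dM/A$. The jumps of $y$ are $o(\theta)$, so we ignore overshoots at stopping times.

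Let $\sigma^\circ$ be the dynamics at $\beta=0$ started from $\sigma(0)$, and put $\vartheta_i=(1+\lambda)\int_0^\infty e^{-\lambda t}\sigma_i^\circ(t)\,dt$. These variables are i.i.d., bounded and centered, with $\mathbb E|\vartheta_i|^2=dv$. For $m_0=0$ they are independent of the patterns. The *effective dynamics* is the flow

$$\frac{d\bar y}{d\tau}=\mathcal G(\bar y):=\frac{|\bar y|}{r\sqrt\alpha}\,G\Big(\frac{r\bar y}{|\bar y|}\Big),\qquad\bar y(0)=Y:=\frac1{\sqrt{Np}}\sum_i\xi_i^T\vartheta_i \tag{3.5}$$

The field $\mathcal G$ is $C$-Lipschitz and $|Y|^2\to v$. Hence $c\le|\bar y|\le C$ on $[0,T]$.

**Proposition 3.3.** Let $m_0=0$ and $t\le T/\sqrt\alpha$.

(i) There are $c_1,C_1>0$ such that, with probability tending to one, $c_1\le|y|\le C_1$ until $|y|_\infty$ exceeds $c_1\theta$.

(ii) If $\sup_t|y|_\infty=o(\theta)$ in probability, then under a suitable coupling $|y(t)-\bar y(\sqrt\alpha\,t)|\to0$ and $|m(t)|\to r$ in probability, uniformly in $t\ge2\alpha^{-1/4}$.

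*Proof.* (i) Stop also when $|y|$ leaves $[c_1,C_1]$. Until then $|m|_\infty\le2\theta$, so the drift of $y$ is at most $C\sqrt\alpha|y|+C\alpha/A$. Put $y^\circ=y(0)+\int dM/A$ and $t_0=\alpha^{-1/4}$.

We have $|y(0)|^2\to1/d$. By (3.4) and Lemma 3.2, $|y^\circ|\le C$, the component of $y^\circ$ along $y(0)$ moves by $o(1)$, and $y^\circ$ moves by $o(1)$ after $t_0$. These constants $C$ do not depend on $c_1,C_1$. Thus $y=y^\circ+o(1)$ up to $t_0$. Later $|y|$ changes by at most a factor $e^{CT}$, up to $o(1)$. This proves (i).

(ii) Use the same clocks for $\sigma$ and $\sigma^\circ$, and couple each update maximally. On bounded time intervals they differ at $o(N)$ sites, and $A=\sqrt\alpha e^{\lambda t}(1+o(1))$. Together with the tail bound in (3.4), this gives

$$y(t_0)=\frac1{\sqrt{Np}}\sum_i\xi_i^T\Big[\sigma_i(0)+\int_0^\infty e^{-\lambda t}(d\sigma_i^\circ+\sigma_i^\circ dt)\Big]+o(1)=Y+o(1)$$

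On any later interval of length $t_0$, $|y|$ changes by $o(1)$, $A\ge c$, and $(\ln A)'=\chi_0(A|y|)-1+o(1)$. So $A|y|=r+o(1)$ at its end. After $2t_0$ the drift of $y$ is therefore $\sqrt\alpha\,(\mathcal G(y)+o(1))$, and Gronwall's lemma concludes. ∎

## 4. THERMODYNAMIC LIMIT OF THE EFFECTIVE DYNAMICS

Let $Z,Z'$ be jointly Gaussian copies of $Z$ with correlation $z$, and set

$$\varphi(z)=\frac{\mathbb E\langle\nabla\Lambda(rZ),\nabla\Lambda(rZ')\rangle}{dr^2}=\sum_{n\ge1}\varphi_nz^n,\qquad\varphi_n=\frac{r^{2n-2}\,|\mathbb E\nabla^{n+1}\Lambda(rZ)|^2}{d^{n+1}\,n!}$$

This function is smooth on $[-1,1]$, and $\varphi'(z)=d^{-2}\mathbb E\,\mathrm{tr}[\nabla^2\Lambda(rZ)\nabla^2\Lambda(rZ')]$. Consider the system

$$\begin{aligned}
\partial_\tau U(\tau,s)&=\int_s^\tau\varphi'(\mathcal C(\tau,u))\,U(\tau,u)U(u,s)\,du,\qquad U(s,s)=1\\
Q(\tau,\tau')&=U(\tau,0)U(\tau',0)+\int_0^\tau\!\!\int_0^{\tau'}U(\tau,u)U(\tau',u')\varrho(u)\varrho(u')\varphi(\mathcal C(u,u'))\,du'du
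\end{aligned} \tag{4.1}$$

Here $Q$ is a continuous positive semidefinite kernel with positive diagonal, and

$$\varrho(\tau)=Q(\tau,\tau)^{1/2},\qquad\mathcal C(\tau,\tau')=\frac{Q(\tau,\tau')}{\varrho(\tau)\varrho(\tau')},\qquad\mathcal R(\tau,s)=U(\tau,s)\frac{\varrho(s)}{\varrho(\tau)}$$

These are the equations of refs. 11 and 12 for gradient flow from a uniform start, in the spherical spin glass whose covariance function has derivative $\varphi$. The Lagrange multiplier is $\varrho'/\varrho$. Gronwall's lemma gives uniqueness, and existence will follow from Proposition 4.2.

As long as $\mathcal C\ge0$, the system gives $U\ge1$ and $Q\ge1$. By continuity, $\mathcal C$ and $\mathcal R$ are therefore positive at all times.

For a path $w(\tau)$, define $J$ by $\partial_\tau J(\tau,s)=B(w(\tau))J(\tau,s)$ and $J(s,s)=I$. Put $R_w=p^{-1}\mathrm{tr}J$. Call a family of variables *$\mu$-free* if, together with the other patterns, it is independent of $\xi^\mu$ given $\sigma(0)$.

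**Lemma 4.1.** Let $w$ be a path on $[0,T]$ with $w_\mu=0$ and $|w|\le2$, either Lipschitz or piecewise constant with polynomially many jumps. Let $n\perp e_\mu$ be a unit vector, and suppose that $(w,n)$ is $\mu$-free. Then w.o.p., uniformly in the times:

(i) $\langle n,J(\tau,s)e_\mu\rangle=o(1)$.

(ii) If $|w|=r$ and $|w|_\infty=o(1)$, then

$$\partial_\tau J_{\mu\mu}(\tau,s)=k(w(\tau))J_{\mu\mu}(\tau,s)+\int_s^\tau\varphi'\Big(\frac{\langle w(\tau),w(u)\rangle}{r^2}\Big)R_w(\tau,u)J_{\mu\mu}(u,s)\,du+o(1) \tag{4.2}$$

*Proof.* Let $J'$ be the propagator of $P_\mu BP_\mu$ on $e_\mu^\perp$; it is $\mu$-free. Put

$$g(\tau)=P_\mu B(w(\tau))e_\mu=(Np)^{-1/2}\sum_iP_\mu\xi_i^T\nabla^2\Lambda(\xi_iw(\tau))\,\xi_i^\mu$$

Variation of constants gives

$$P_\mu J(\tau,s)e_\mu=\int_s^\tau J'(\tau,u)g(u)J_{\mu\mu}(u,s)\,du,\qquad\partial_\tau J_{\mu\mu}=B_{\mu\mu}J_{\mu\mu}+\langle g,P_\mu Je_\mu\rangle$$

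Condition on the $\mu$-free variables. The $\xi_i^\mu$ are then independent, with laws within $m_0$ of uniform. The vector $g$ is their image under a linear map of norm $O(p^{-1/2})$, so its mean is $O(m_0/\sqrt\alpha)=o(1)$. Hoeffding's inequality gives (i), and also $B_{\mu\mu}=k(w)+o(1)$.

By polarization and Talagrand's inequality for convex Lipschitz functions, $\langle g(\tau),J'g(u)\rangle$ is within $o(1)$ of its mean. That mean is

$$\frac1{dNp}\sum_i\mathrm{tr}\big[\nabla^2\Lambda(\xi_iw(\tau))\,\xi_iJ'\xi_i^T\,\nabla^2\Lambda(\xi_iw(u))\big]+o(1)$$

The generators of $J$ and $J'$ differ by rank two, so $\mathrm{tr}J'=\mathrm{tr}J+O(1)$. Lemma 3.1(iii), then (ii), then Gaussian replacement identify the kernel in (4.2). ∎

**Proposition 4.2.** Let $m_0=0$ and $w=r\bar y/|\bar y|$. In probability, uniformly on $[0,T]$,

$$r^{-2}\langle w(\tau),w(s)\rangle\to\mathcal C(\tau,s),\qquad R_w(\tau,s)\,|\bar y(s)|/|\bar y(\tau)|\to\mathcal R(\tau,s)$$

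*Proof.* Let $\bar y^\mu$ be the flow of $P_\mu\mathcal G$ from $P_\mu Y$. It is $\mu$-free. Put

$$w^\mu=r\bar y^\mu/|\bar y^\mu|,\qquad\eta_\mu=\mathcal G_\mu(\bar y^\mu),\qquad n_\mu=|Y_\mu|+\int_0^T|\eta_\mu|$$

By Hoeffding's inequality, $\max n_\mu\to0$ and $\sum n_\mu^2$ is bounded in probability. Gronwall's lemma bounds $\delta=\bar y-\bar y^\mu$ by $Cn_\mu$. In particular $|w|_\infty\to0$.

By Lemma 3.1(i), the paths $w$ and $w^\mu$ give the same $J$ and $k$ up to $o(1)$. Thus every $J_{\mu\mu}$ solves (4.2), and so does their average $R_w$. Hence $J_{\mu\mu}=R_w+o(1)$.

Lemma 3.1(i) also gives

$$\delta'=B(w^\mu)\delta+\eta_\mu e_\mu+O(|\langle\bar y^\mu,\delta\rangle|)+o(n_\mu),\qquad\delta(0)=Y_\mu e_\mu$$

Apply variation of constants and take the scalar product with $\bar y^\mu$. Lemma 4.1(i) and Gronwall's lemma yield $\langle\bar y^\mu,\delta\rangle=o(n_\mu)$. Consequently

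$$\bar y_\mu(\tau)=R_w(\tau,0)Y_\mu+\int_0^\tau R_w(\tau,s)\eta_\mu(s)\,ds+o(n_\mu) \tag{4.3}$$

Put $\hat\eta_\mu=\sqrt p\,\eta_\mu/|\bar y^\mu|=r^{-1}N^{-1/2}\sum_i\langle\xi_i^\mu,\nabla\Lambda(\xi_iw^\mu)\rangle$. These variables have bounded moments. By Lemma 3.1(ii), averaging over $\xi^\mu$ alone gives $\hat\eta_\mu(s)\hat\eta_\mu(s')$ the mean $\varphi(\langle w(s),w(s')\rangle/r^2)+o(1)$. It gives $\sqrt pY_\mu\hat\eta_\mu(s)$ the mean $o(1)$.

Center these products by these means. For $\nu\ne\mu$, deleting pattern $\nu$ from $w^\mu$ changes the $\mu$th centered product by $o(1)$ in $L^2$. The result does not depend on $\xi^\nu$, so it is orthogonal to the $\nu$th centered product. The averages over $\mu$ of the centered products therefore tend to zero in $L^2$.

Multiply (4.3) at two times and sum over $\mu$. With $K(\tau)=\int_0^\tau k(w)$, we find that

$$U_N=R_w(\tau,s)e^{K(s)-K(\tau)},\qquad Q_N=v^{-1}\langle\bar y(\tau),\bar y(\tau')\rangle e^{-K(\tau)-K(\tau')}$$

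solve (4.1) up to $o(1)$. They are uniformly Lipschitz, and $Q_N(\tau,\tau)\ge c$. Compactness and uniqueness finish the proof. ∎

Let $[0,T_\kappa)$ be the maximal interval of existence for (1.4). If $T_\kappa$ is finite, $x$ is unbounded on it.

**Lemma 4.3.** There is $\kappa_c=\kappa_c(q,\beta)<\infty$ such that $T_\kappa=\infty$ for $\kappa<\kappa_c$ and $T_\kappa<\infty$ for $\kappa>\kappa_c$. Moreover,

$$\kappa_c^2\ge\frac{v}{2d(d-1)}\quad(q\ge3),\qquad\kappa_c^2\ge\frac{\sqrt2}3\,v\quad(q=2) \tag{4.4}$$

*Proof.* Since $\mathcal R>0$, the Picard iterates started from $0$ increase to $x$, and $x$ increases with $\kappa$. On $[0,1]$ we have $x\ge c\kappa+c\int x^{j+1}$, so $T_\kappa<\infty$ for large $\kappa$.

For the lower bound, write $\preceq$ for the order of positive semidefinite kernels. By (4.1),

$$\mathcal C=\mathcal R(\cdot,0)^{\otimes2}+\mathcal R\,\varphi(\mathcal C)\,\mathcal R^T$$

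Suppose an iterate satisfies $x^{\otimes2}\preceq\gamma r^2\mathcal C$. Schur's product theorem gives $(x^{j+1})^{\otimes2}\preceq(\gamma r^2)^{j+1}\varphi(\mathcal C)/\varphi_{j+1}$. By Cauchy–Schwarz, the next iterate satisfies the same bound with $\gamma$ replaced by

$$\kappa^2/v+b_0\gamma^{j+1},\qquad b_0=a^2r^{2j}/\varphi_{j+1}$$

Since $\mathcal C(\tau,\tau)=1$, the iterates are uniformly bounded whenever $\kappa^2/v\le\max_{\gamma\ge0}(\gamma-b_0\gamma^{j+1})$.

For $q=2$, $a=-\mathbb E\Lambda''''(rZ)/3$, so $b_0=2/3$. For $q\ge3$, $a=\frac12\langle\mathbb Es^{\otimes3},\mathbb E\nabla^3\Lambda(rZ)\rangle$ and $|\mathbb Es^{\otimes3}|^2=(d-1)/d^2$, so $b_0\le d(d-1)/2$. This gives (4.4). ∎

## 5. STRUCTURE OF THE RETRIEVAL PROCESS

We can now state the main results.

**Theorem 1.** Assume (1.3), and let $x$ solve (1.4). In probability, uniformly for $\tau,\tau'$ in compact subsets of $(0,T_\kappa)$,

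$$\frac{m_1(\tau/\sqrt\alpha)}\theta\to x(\tau),\qquad\max_{\mu\ge2}\frac{|m_\mu(\tau/\sqrt\alpha)|}\theta\to0$$

$$\langle m(\tau/\sqrt\alpha),m(\tau'/\sqrt\alpha)\rangle\to r^2\mathcal C(\tau,\tau')$$

**Theorem 2.** Assume (1.3). The following hold with probability tending to one.

(i) For each $T<T_\kappa$, all overlaps are at most $C\theta$ in absolute value up to time $T/\sqrt\alpha$. If $\kappa<\kappa_c$, this applies to every $T$.

(ii) If $\kappa>\kappa_c$, then for each $\varepsilon>0$ and some $c=c(\varepsilon)>0$,

$$|m(t)-m^*e_1|\le\varepsilon\qquad\text{for all }\ (T_\kappa+\varepsilon)/\sqrt\alpha\le t\le e^{cN}$$

Proposition 3.3 has errors $o(1)$, whereas we need each coordinate to within $o(\theta)$. We obtain this precision by deleting one pattern from the stochastic dynamics itself.

Fix $\mu$ and write $P=P_\mu$. Let $\tilde\sigma$ be the dynamics without pattern $\mu$, with the same initial state and clocks. At each ring, first draw its new color $\tilde s$, and then draw the new color $s$ of $\sigma$ by maximal coupling. By (1.2),

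$$\mathbb P(s\ne\tilde s\mid\tilde s,\text{ past})\le C(|\xi_i(m-\tilde m)|+\alpha) \tag{5.1}$$

Here $\tilde m=Pm(\tilde\sigma)$, and $\tilde A,\tilde y$ are defined as in (3.3). These processes are $\mu$-free. Put

$$\delta=y-\tilde y,\qquad D(t)=\theta+\sup_{s\le t}|\delta(s)|,\qquad L=\ln(A/\tilde A)$$

$$\zeta=\min(|Py|_\infty,|\tilde y|_\infty),\qquad\mathcal N=\int\frac{dM}A-\int\frac{d\tilde M}{\tilde A}$$

With a small constant $\delta_0$, we work until one of the following fails:

$$t\le T/\sqrt\alpha,\qquad c_1/2\le|y|,|\tilde y|\le2C_1,\qquad\zeta\le\theta,\qquad|\delta|\le\delta_0 \tag{5.2}$$

The difference starts from $\delta(0)=y_\mu(0)e_\mu$ and satisfies

$$d\delta=\Big[\frac{F(m)+G(m)+\psi}A-\frac{F(\tilde m)+G(\tilde m)+\tilde\psi}{\tilde A}+\frac{G_\mu(\tilde m)}{\tilde A}e_\mu\Big]dt+d\mathcal N \tag{5.3}$$

**Lemma 5.1.** W.o.p., as long as (5.2) holds, and for $t'\le t$,

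$$|P\delta(t)|\le C\int_0^t\big(\sqrt\alpha D+|P\delta|_\infty^j|P\delta|\big)ds+C\sqrt{\theta D(t)} \tag{5.4}$$

$$y_\mu(t)-y_\mu(t')=\int_{t'}^tA^ja_\mu(m)y_\mu^{j+1}ds+O\Big(\theta+\sqrt\alpha\int_{t'}^tD\,ds\Big) \tag{5.5}$$

*Proof.* Write $L'=[\chi(Ay)-\chi(A\tilde y)]+[\chi(A\tilde y)-\chi(\tilde A\tilde y)]$. By Lemma 2.1(i), the first bracket is $O(A^2(|\langle\tilde y,\delta\rangle|+D^2))$. By Lemma 2.2, for small $\delta_0$ and while $|L|\le1$, the second has the sign of $-L$ and size at least $cA^2|L|$.

During the initial growth of $A$ we integrate the first bound. Afterwards we use the restoring term. This gives

$$|L(t)|\le CA(t)\sup_{s\le t}\big(|\langle\tilde y,\delta\rangle|+D^2\big),\qquad|m-\tilde m|\le CAD \tag{5.6}$$

By (5.1) and Lemma 3.2(ii), $\sigma$ and $\tilde\sigma$ differ on a fraction at most $CAD$ of the sites. A ring at $i$ moves $P\mathcal N$ by at most

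$$\frac{C\sqrt p}{NA}\big(|L|+\mathbb 1_{\sigma_i\ne\tilde\sigma_i}+\mathbb 1_{s\ne\tilde s}\big) \tag{5.7}$$

Hence $\mathrm{tr}\langle P\mathcal N\rangle\le C\alpha D\int ds/A\le C\theta D$. Lemma 3.2(i) gives $|P\mathcal N|\le C\sqrt{\theta D}$ and $\mathcal N_\mu=o(\theta)$.

Hoeffding's inequality in $\xi^\mu$ gives

$$G_\mu(\tilde m)=\mathbb 1_{\mu=1}\frac{m_0}N\sum_i\langle\sigma_i(0),\nabla\Lambda(\xi_i\tilde m)\rangle+O\big(\tilde A\sqrt{\ell/N}\big)$$

The first term is always $O(m_0\tilde A)$, and it is $o(m_0)$ by Lemma 3.1(ii). Since $\tilde A\ge c$ after time $C\ln(1/\alpha)$, we obtain $\int|G_\mu(\tilde m)|\,dt/\tilde A=o(\theta)$.

The $\psi$ terms integrate to $O(\sqrt\alpha)$. Finally, Lemmas 2.1 and 3.1 give

$$\Big|\frac{G(m)}A-\frac{G(\tilde m)}{\tilde A}\Big|\le C\sqrt\alpha D,\qquad\Big|\frac{PF(m)}A-\frac{F(\tilde m)}{\tilde A}\Big|\le C\big(\zeta^jD+|P\delta|_\infty^j|P\delta|\big) \tag{5.8}$$

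Insert these bounds in (5.3). ∎

For $q\ge3$, this bound on $\mathcal N$ is as large as the signal $\theta$. We need to know that $\mathcal N$ is negligible in any one direction, even a direction that depends on the future of $\tilde\sigma$. Let $\mathcal F$ be generated by the patterns, the clocks and the whole trajectory $\tilde\sigma$.

**Lemma 5.2.** Fix $K$, and stop $\mathcal N$ when (5.2) or $D\le K\theta$ fails. For every $\mathcal F$-measurable unit vector $u$, w.o.p. $\sup_t|\langle u,\mathcal N(t)\rangle|=o(\theta)$.

*Proof.* Couple $n$ copies of $\sigma$ to the same $\tilde\sigma$, using independent auxiliary randomness. Their stopped martingales $\mathcal N^1,\dots,\mathcal N^n$ are i.i.d. given $\mathcal F$.

Consider two copies. By (5.1), both disagree with $\tilde\sigma$ at an update with average probability $O(A^2\theta^2)$. By Lemma 3.2(ii), the fraction of sites where both currently disagree is also $O(A^2\theta^2)$. By Cauchy–Schwarz, a current disagreement of one and a new disagreement of the other contribute $O((A\theta)^{3/2})$.

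Thus (5.6) and (5.7) show that the cross variations of the $P\mathcal N^l$ have trace $o(\theta^2)$. Lemma 3.2(i) gives, w.o.p.,

$$\Big|\frac1n\sum_l\mathcal N^l\Big|\le C_K\theta\,n^{-1/2}+o(\theta)$$

Given $\varepsilon$, choose $n$ so that this is less than $\varepsilon\theta$. For fixed $t$, the probability that all copies satisfy $\langle u,\mathcal N^l(t)\rangle>\varepsilon\theta$ then decays faster than every power of $N$. By Jensen's inequality, it is at least the $n$th power of the probability for one copy. Apply this to $\pm u$ on a fine time grid. ∎

In the next proposition and in the proof of Theorem 1, time is measured by $\tau=\sqrt\alpha\,t$. Let $J$ be the propagator along $\tilde m$, and set

$$W(\tau)=\sup_{s\le\tau}\big(|P\delta|_\infty+|\langle\tilde y,\delta\rangle|\big),\qquad f=\theta^{-j}a_\mu(m)\,m_\mu^j\,y_\mu$$

**Proposition 5.3.** Fix $K$. W.o.p., as long as (5.2), $|y_\mu|\le K\theta$ and $W\le\theta$ hold, we have $D\le C_K\theta$ and

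$$W(\tau)+\Big|y_\mu(\tau)-J_{\mu\mu}(\tau,0)y_\mu(0)-\int_0^\tau J_{\mu\mu}(\tau,s)f(s)\,ds\Big|\le C_K\int_0^\tau\zeta\,ds+o(\theta) \tag{5.9}$$

*Proof.* The bound on $D$ follows from (5.4) and Gronwall's lemma.

Next, $|\psi_i-\tilde\psi_i|\le C(\alpha|\xi_i(m-\tilde m)|+\alpha\mathbb 1_{\sigma_i\ne\tilde\sigma_i}+1/N)$. Hoeffding's inequality gives $N^{-1}\sum\langle\xi_i^\mu,\tilde\psi_i\rangle=o(\alpha)$. So $|\psi-\tilde\psi|=o(\alpha)$, and the $\psi$ terms in (5.3) now integrate to $o(\theta)$.

By Lemma 3.1(i), the difference of the $G$ terms is $\sqrt\alpha\,[B(\tilde m)\delta+O(|L|)+o(\theta)]$. With (5.6) and (5.8), Eq. (5.3) becomes

$$d\delta=(B\delta+fe_\mu+E)\,d\tau+d\mathcal N,\qquad\int_0^\tau|E|\le C_K\int_0^\tau(W+\zeta)+o(\theta)$$

Therefore

$$\delta(\tau)=J(\tau,0)e_\mu y_\mu(0)+\int_0^\tau J(\tau,s)\,[fe_\mu+E+B\mathcal N](s)\,ds+\mathcal N(\tau)$$

Take the scalar product with $\tilde y(\tau)$ and with each $e_\nu$. These vectors, $J$ and $B$ are $\mathcal F$-measurable, so the $\mathcal N$ terms are $o(\theta)$ by Lemma 5.2. For $\tilde y$ and for $\nu\ne\mu$, the $e_\mu$ terms are $o(\theta)$ by Lemma 4.1(i). Gronwall's lemma then bounds $W$, and the choice $\nu=\mu$ gives the rest. ∎

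*Proof of Theorem 1.* First let $m_0=0$. Stop when $|y|_\infty$ exceeds $\varepsilon\theta$, with $\varepsilon\le c_1$ small, and apply Proposition 5.3 with $K=1$ to every $\mu$. Its conclusions and Proposition 3.3(i) show that its conditions persist up to this time.

Since $|y(0)|_\infty=o(\theta)$ and $|f|\le C|y_\mu|$, we get $|y(\tau)|_\infty\le C\int_0^\tau|y|_\infty+o(\theta)$. Hence $|y|_\infty=o(\theta)$ on $[0,T]$, and Proposition 3.3(ii) applies.

For general $m_0$, take $\mu=1$. Then $\tilde\sigma$ is a process with $p-1$ patterns and no cue, to which the first step applies. Let $\bar y$ be its effective dynamics. We have $\zeta=o(\theta)$, so the right side of (5.9) is $o(\theta)$ until $|y_1|$ reaches $K\theta$.

Outside a time interval of length $o(1)$, $\tilde m$ is within $o(1)$ of the $1$-free path $w=r\bar y/|\bar y|$. By Lemmas 3.1(i) and 4.1(ii), $J_{11}$ is within $o(1)$ of a solution of (4.2), hence of $R_w$. Proposition 4.2 gives

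$$J_{11}(\tau,s)=\mathcal R(\tau,s)\,|\bar y(\tau)|/|\bar y(s)|+o(1)$$

Put $x_N=ry_1/(\theta|\bar y|)$. For $\tau\ge2\alpha^{1/4}$ we have $m_1/\theta=x_N+o(1)$ and $a_1(m)=a+o(1)$. Also $y_1(0)=\kappa\theta+o(\theta)$ and $|\bar y(0)|\to\sqrt v$. So (5.9) says that $x_N$ solves (1.4) up to $o(1)$.

For $T<T_\kappa$ and $K$ large, Gronwall's lemma shows that $x_N\to x$ on $[0,T]$ and that the level $K\theta$ is not reached. The other two limits follow from $|Py|_\infty\le|\tilde y|_\infty+W$, from $|m-\tilde m|\to0$, and from Proposition 4.2. ∎

It remains to follow the process through the blow-up. We first treat its last stage.

**Lemma 5.4.** There is $\varepsilon_0>0$ with the following property. For all $x_0,\varepsilon>0$ there are $t_*,c>0$ such that, from any configuration with $m_1\ge x_0$ and $|P_1m|_\infty\le\varepsilon_0m_1$, we have $|m(t)-m^*e_1|\le\varepsilon$ on $[t_*,e^{cN}]$ with probability $1-o(1)$.

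*Proof.* For a unit vector $u$, the increment of $\langle u,M\rangle$ within a unit time interval is $N^{-1}\sum\langle\xi_iu,n_i\rangle$, with martingales $|n_i|\le4$. The sites with $|\xi_iu|>K$ contribute at most $C/K$. For the other sites use Freedman's inequality and a net for $u$. It follows that, for every $\eta>0$, the process $X=\int_0^te^{s-t}dM$ stays below $\eta$ up to time $e^{c(\eta)N}$ with probability $1-o(1)$.

Then $\bar m=m-X$ satisfies $\bar m'=b(\bar m)-\bar m+O(\eta)$. Write $x=\bar m_1$ and $w=P_1\bar m$. While $|w|_\infty\le2\varepsilon_0x$, Lemmas 2.1 and 2.2 give

$$(w/x)'=-\Gamma\,w/x+O(\eta/x^2)$$

where $\Gamma$ is diagonal with entries $a_1x^j-a_\nu w_\nu^j\ge cx^j$.

The origin is repelling, so $|\bar m|\ge cx_0$ persists for small $\eta$. The bounds $|w|_\infty\le2\varepsilon_0x$ and $|w|\le3x/x_0$ then persist too, because they imply $x\ge cx_0^2$. After a bounded time, $|w|\le C_{x_0}\eta$. From then on $x'=b_1(xe_1)-x+O(C_{x_0}\eta)$, which brings $x$ close to $m^*$ and keeps it there. ∎

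*Proof of Theorem 2.* Part (i) was obtained in the proof of Theorem 1, since $A\le C$.

For (ii), take $\mu=1$ and $T=T_\kappa+1$, and return to the time $t$. Put $\Theta=\theta+\sup_{s\le t}|y_1|$ and $D'=\sup_{s\le t}|P\delta|$. Let $t_K$ be the first time that $|y_1|\ge K\theta$. Below, $c$ and $C$ do not depend on $K$, and $o_K(1)$ vanishes as $N\to\infty$ and then $K\to\infty$.

The proof of Theorem 1 shows that, for large $K$, we have $c\le\sqrt\alpha\,t_K<T_\kappa$ and $y_1(t_K)>0$. It also gives $|P\delta|_\infty=o(\theta)$ up to $t_K$. Since $x$ is bounded on compact subsets of $[0,T_\kappa)$,

$$\sqrt\alpha\int_0^{t_K}\Theta\,dt=o_K(1)\,K\theta \tag{5.10}$$

Fix a small $\varepsilon_1\le\varepsilon_0/3$. Continue after $t_K$ as long as

$$D'\le\varepsilon_1\Theta,\qquad\sqrt\alpha\,(t-t_K)\le\varepsilon_1,\qquad\Theta\le\delta_0/2$$

The first bound holds at $t_K$ by (5.4) and (5.10). These bounds imply (5.2).

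Put $z=K\theta+\int_{t_K}^tA^ja_1(m)y_1^{j+1}ds$. By (5.5), $|y_1-z|\le C(\varepsilon_1+1/K)\Theta$. Hence $y_1$, $z$ and $\Theta$ agree within a factor of two, and $z'\ge cz^{j+1}$. It follows that

$$\sqrt\alpha\,(t-t_K)\le CK^{-j},\qquad\int_{t_K}^t\Theta^{j+1}ds\le C\Theta(t)$$

Insert these bounds and (5.10) in (5.4). Gronwall's lemma gives $D'\le(C\varepsilon_1^2+o_K(1))\Theta$.

For small $\varepsilon_1$ and large $K$, only the third bound can therefore fail. It does so by time $(T_\kappa+CK^{-j})/\sqrt\alpha$. At that moment $m_1\ge c\delta_0$ and $|Pm|_\infty\le3\varepsilon_1m_1$. Lemma 5.4 and the strong Markov property complete the proof. ∎

## APPENDIX. FAILURE OF RETRIEVAL UP TO POLYNOMIAL TIMES

Here the load is fixed, and we keep only the notation of Section 1.

**Theorem 3.** For each $q\ge2$ there is $\kappa_0>0$ with the following property. Fix $0<\beta<\infty$ and $0<\alpha\le1$. Let $p=\lfloor\alpha N\rfloor$ and $m_0\le\kappa_0\theta\sqrt\alpha$. Then, with probability tending to one, $|m(t)|_\infty\le\theta/2$ for all $t\le N^{1/100}$.

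*Proof.* We compare the dynamics with a process that consults the patterns only $n=O(N^{0.03})$ times, and then bound what that process can learn.

*Step 1: sampling.* Let $X$ be the $dN\times p$ matrix of the patterns. Put $\eta=N^{-0.01}$, and let the times $t_l=(l-1)\eta^2$, $l\le n$, cover $[0,N^{0.01}]$. Write $\sigma_l=\sigma(t_l)$ and record

$$u_l=m(t_l)+\eta N^{-1/2}w_l,\qquad f_l=Xu_l+\eta w_l'$$

The entries of $w_l,w_l'$ are independent, with density proportional to $1/\cosh$. Let $\mathbb Q$ be the law under which the updates during $[t_l,t_{l+1})$ use the weights $\exp\beta\langle f_{l,i}-p\sigma_i/(dN),s\rangle$.

The relative entropy of two update laws is at most $C$ times the squared difference of their log-weights. We have $\mathbb E\|X\|^4\le CN^2$ and $\mathbb E\|\xi_i\xi_i^T-pI/d\|^2\le Cp$. On average, $N\eta^2$ clocks ring in each interval. So the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $O(N^{0.01}\cdot\eta^2N)=o(N)$.

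For a large constant $C_0(q)$, define

$$\mathcal B_\mu=\{\max_l|u_l|\le C_0,\ \max_l|w_{l,\mu}|\le\ln^2N,\ \max_l|u_{l,\mu}|>\theta/4\}$$

With probability tending to one, the first two conditions hold for all $\mu$ and the overlaps move by $o(1)$ between sampling times. By the entropy inequality, it suffices to prove $\mathbb Q(\mathcal B_\mu)\le e^{-cN}$ uniformly in $\mu$.

*Step 2: Gaussian background.* Fix the trajectory and the records. Let $S$ consist of $1$, $\mu$ and all $\nu$ with $\max_l|u_{l,\nu}|>N^{-1/4}$. On $\mathcal B_\mu$ we have $|S|\le Cn\sqrt N$, so there are $e^{o(N)}$ possible sets $S$.

Let $\nu\notin S$, and view the $\mathbb Q$-log-density of the trajectory and records as a function of $\xi_i^\nu$. Its derivatives of order $k\le3$ are bounded by $Cb_\nu^k$, where

$$b_\nu=n\eta^{-1}\big(N^{-1/2}+\max_l|u_{l,\nu}|\big)=o(1)$$

Replacing $\xi_i^\nu$ by a Gaussian of the same covariance therefore multiplies the averaged density by $1+O(b_\nu^3)$. Moreover, $N\sum_{\nu\notin S}b_\nu^3=O(N^{0.9})$. At the cost of a factor $e^{o(N)}$, we may thus fix $S$ and take the patterns outside $S$ to be Gaussian.

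*Step 3: conditioning.* Let $\Xi$ be the standard Gaussian matrix formed by these patterns, multiplied by $\sqrt d$. Put $x=\sqrt d\,\xi^\mu$ and $\varpi=\eta\sqrt{dN}$. Regard as known $\sigma(0)$, the other patterns in $S$, and all auxiliary randomness. The parts of $\sqrt dNu_l$ outside $S$ and at $\mu$ are

$$\bar u_l=\Xi^T\sigma_l+\varpi\bar w_l,\qquad h_l=\langle x,\sigma_l\rangle+\varpi w_{l,\mu}$$

where $\bar w_l$ is the part of $w_l$ outside $S$.

Orthonormalize the $\sigma_l$ into vectors $v_l$. For this purpose only, replace a linearly dependent $\sigma_l$ by the first configuration outside the current span. Orthonormalize the $\bar u_l$ into vectors $o_l$. Let $\Pi_l$ and $\Pi_l'$ project onto the spans of the first $l$ vectors of the two families. Gaussian conditioning gives fresh standard Gaussian vectors $g_1,z_1,g_2,z_2,\dots$ with

$$\Xi^Tv_l=(I-\Pi_{l-1}')g_l+\sum_{k<l}\langle z_k,v_l\rangle o_k,\qquad\Xi o_l=(I-\Pi_l)z_l+\sum_{k\le l}\langle g_k,o_l\rangle v_k \tag{A1}$$

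Define $c_l$ recursively by $h_l=\sum_{k\le l}c_k\langle o_k,\bar u_l\rangle$, and put $\gamma_l=\sum_{k\le l}c_k^2$. Since $c_l$ is determined before $z_l$ is drawn, we can write $\sum_{k\le l}c_kz_k=B(\gamma_l)$ for a Brownian motion $B$ in $\mathbb R^{dN}$.

The unknown part of $f_l$ is a known combination of the vectors $\Xi o_k+c_kx$, $k\le l$. By (A1), the process can therefore be computed from the $g_k$, the observations $O_k=z_k+c_kx$, and $n$ scalar products of $x$ with configurations. Each of these products takes at most $N+1$ values.

Freeze the products at arbitrary values. In the resulting process, the conditional law of $x$ before $O_l$ is observed is a product measure. It is the prior tilted by $e^{\langle x,V\rangle}$, where

$$V=\sum_{k<l}c_kO_k=\gamma_{l-1}x+B(\gamma_{l-1})$$

Denote the mean of this tilted law by $\hat x(V)$.

Put $\gamma_*=c_*\theta^2$ with $c_*(q)$ small, and take $\kappa_0^2=c_*^{j+1}$, so that $m_0^2\le\gamma_*^{j+1}$. For fixed $\varepsilon>0$, the following hold for all $l$, except with probability $e^{-cN}$:

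(a) The matrix with columns $g_1,\dots,g_n,\bar w_1,\dots,\bar w_n$ has least singular value at least $c_2\sqrt p$, with $c_2$ absolute.

(b) $\sum_{k<k'}\langle g_{k'},o_k\rangle^2+\sum_{k'\le k}\langle z_k,v_{k'}\rangle^2\le\varepsilon^2p$.

(c) $|\Pi_l(x-\hat x(V))|^2\le N\gamma_*^{j+1}$.

(d) If $\gamma_{l-1}\le\gamma_*$, then $|(1+\gamma_{l-1})\hat x(V)-V|^2\le CN\gamma_*^{j+1}$, with $C=C(q)$.

For (a), use the small-ball bound for independent coordinates on a net of size $e^{O(n\ln N)}$. The sum in (b) is chi-square with $n^2$ degrees of freedom. For (c), apply Hoeffding's inequality on a net of the range of $\Pi_l$ in each frozen process, and sum over the $(N+1)^n$ choices.

For (d), expansion at zero gives $|\hat x_i(V)-V_i|\le C[m_0+\min(|V_i|^{j+1},|V_i|)]$. Put $R_i=\sqrt d\,\gamma_*+\sup_{\gamma\le\gamma_*}|B_i(\gamma)|$. The $i$th summand in (d) is at most $C[m_0^2+\min(R_i^{2j+2},R_i^2)+\gamma_*^2R_i^2]$. These bounds are i.i.d. and subexponential, with mean $O(\gamma_*^{j+1})$.

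*Step 4: induction.* Assume $\gamma_{l-1}\le\gamma_*$ and put $\rho=\sum_{k\le l}c_ko_k$. Define a linear map by $\Gamma v_k=(I-\Pi_{k-1}')g_k$. By (A1), the vectors $\Gamma\sigma_k+\varpi\bar w_k$, $k\le l$, span the range of $\Pi_l'$. Hence, for some $a\in\mathbb R^l$,

$$\rho=\Gamma y+\varpi\sum_ka_k\bar w_k,\qquad y=\sum_ka_k\sigma_k$$

By (a) and (b), $|y|+\varpi|a|\le C|\rho|/\sqrt p$. Sum the identities $\langle\rho,\bar u_k\rangle=h_k$ with the weights $a_k$. Using (A1) and (b), we obtain on $\mathcal B_\mu$

$$|\rho|^2\le|y|\,|\Pi_l(x-B(\gamma_{l-1}))|+\varepsilon\sqrt p\,|y||\rho|+\varpi|a|\sqrt n\ln^2N$$

Now $x-B(\gamma_{l-1})=(1+\gamma_{l-1})x-V$. For small $\varepsilon$, (c) and (d) therefore give

$$\gamma_l=|\rho|^2\le C\gamma_*^{j+1}/\alpha+o(1)=Cc_*^j\gamma_*+o(1)\le\gamma_*$$

Thus $\gamma_l\le\gamma_*$ for all $l$. It follows that $|u_{l,\mu}|\le\sqrt{\gamma_*}\,|u_l|\le C_0\sqrt{c_*}\,\theta\le\theta/4$, which excludes $\mathcal B_\mu$. ∎
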